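# Linear Autoencoders and Matrix Rigidity over Extension Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear autoencoder can take its weights from a larger field than its data, for instance complex weights for real vectors, or weights in $\mathbb F_4$ for binary vectors. With the $L_2$ distortion, complex weights do not lower the error on real data. Here we determine, for the Hamming distortion and the entrywise $L_q$ norms with $1\le q<\infty$, how the largest possible gain grows with the number $p$ of hidden units. For the Hamming distortion it is $\Theta(p)$ for every proper finite extension of every field, with constants depending only on the degree. For a quadratic extension and any fixed $\delta>0$, there are $n\times n$ data matrices on which $n/2$ hidden units over the larger field make only $n$ errors, while $(1-\delta)n$ hidden units over the smaller field must make $\Omega(n^2)$ errors. In the language of matrix rigidity, this raises the known gap between a field and its extensions from a factor $3/2$ to the optimal order $n$. For real data and complex weights, the largest gain is $\Theta(p^{1/q-1/2})$ when $1\le q\le2$, and at most $1+36q^2$, in all dimensions, when $q>2$. The data matrices in the lower bounds are generic or random rather than explicit.

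## 1. Introduction

Linear autoencoders with the squared Euclidean distortion are among the few learning circuits that are completely understood. Over the real numbers, the optimal circuit performs Principal Component Analysis [3, 8]. Baldi and Lu [4] showed that the same theory holds over the complex numbers. In particular, real data always admit an optimal complex autoencoder whose weights are real. They also observed that linear autoencoders make sense over any field, and proposed studying other norms, as well as finite fields with the Hamming distance. The purpose of this article is to find out how much of the agreement between fields survives for these other distortions. We fix the data, enlarge the field of the weights, and ask by what factor the optimal error can fall.

There are several reasons for asking this question. First, it is the simplest form of the question of what complex weights can do for real data. They are known to remove local minima from certain networks [16]. Here the issue is the value of the global minimum. The literature on low-rank approximation in $L_q$ (e.g. [1, 5, 19]) studies algorithms over a fixed field and does not, to our knowledge, make this comparison.

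Second, with the Hamming distortion and an invertible data matrix, the optimal error is exactly the *rigidity* of that matrix, a quantity introduced by Valiant [18] to prove circuit lower bounds. Its dependence on the field became pressing when Dvir and Liu [12] used extension fields to show that several classical matrices are not rigid. The only separation we know of is due to Babai and Kivva [2], who obtained a factor $3/2-o(1)$ from a quadratic extension. We know of no earlier unbounded gap, and of no earlier gap over a finite field.

Finally, the question has consequences inside a single field. We shall see that two copies of a data set can sometimes be compressed together with essentially the number of hidden units required by one.

The results are summarized below, where $p$ is the number of hidden units and the gain is the supremum over all data sets of the ratio of optimal errors.

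| Distortion | Fields | Gain |
|---|---|---|
| Hamming | any fixed proper finite extension | $\Theta(p)$ |
| $L_q$, $1\le q<2$ | $\mathbb R\subset\mathbb C$ | $\Theta(p^{1/q-1/2})$ |
| $L_2$ (classical) | $\mathbb R\subset\mathbb C$ | $1$ |
| $L_q$, $2<q<\infty$ | $\mathbb R\subset\mathbb C$ | at most $1+36q^2$ |

All the lower bounds come from one principle: a generic conjugate of a matrix that has no eigenvalue in the base field is highly rigid over that field. Such a matrix may nevertheless have an eigenvalue of large multiplicity in an extension, where a change of its diagonal lowers its rank substantially.

We first set up the framework and give general upper bounds. We then treat the Hamming distortion over any field, prove a stable version of the separation over $\mathbb R$, and deduce the results for the $L_q$ norms and for composite architectures. The case $q>2$ uses different ideas and is completed in the Appendix.

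## 2. General Framework and Preliminaries

### 2.1 Autoencoders over Two Fields

Let $\mathbb F\subset\mathbb K$ be fields. The training vectors $x_1,\dots,x_m\in\mathbb F^n$ are the columns of a matrix $X$. For $\mathbb G=\mathbb F$ or $\mathbb K$, the optimal error of an $n/p/n$ linear autoencoder with weights in $\mathbb G$ is

$$E_{\mathbb G}(X,p)=\inf\{\Delta(X-ABX):\ A\in\mathbb G^{n\times p},\ B\in\mathbb G^{p\times n}\}.$$

The possible outputs $Z=ABX$ are the matrices over $\mathbb G$ of rank at most $p$ whose rows lie in the span of the rows of $X$.

The *Hamming distortion* $\Delta(M)=\|M\|_0$ counts the nonzero entries of $M$. For $\mathbb R\subset\mathbb C$, the *$L_q$ distortion* is $\|M\|_q=(\sum_{i,t}|M_{it}|^q)^{1/q}$. Thus $\|\cdot\|_2$ is the Frobenius norm, and we write $\|\cdot\|_{\rm op}$ for the operator norm. For these distortions the infimum is attained, and it vanishes over either field exactly when $\operatorname{rank}X\le p$.

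For $p\ge1$, the *gain* is

$$\Gamma(p)=\sup_X\frac{E_{\mathbb F}(X,p)}{E_{\mathbb K}(X,p)},$$

where $X$ ranges over matrices of all sizes with entries in $\mathbb F$ and rank greater than $p$. We write $\Gamma_0$ for the Hamming distortion and $\Gamma_q$ for $L_q$.

When $X$ is square and invertible, every matrix of rank at most $p$ is a possible output. The Hamming error $E_{\mathbb G}(X,p)$ is then the least number of entries that must be changed, using values in $\mathbb G$, to bring the rank down to $p$. This is the rigidity of $X$ over $\mathbb G$, and it never exceeds $(n-p)^2$ [18].

### 2.2 Useful Reminders

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Eckart–Young Theorem.** The squared $L_2$ distance from a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ to the complex matrices of rank at most $p$ is $\sum_{l>p}\sigma_l^2$. It is attained by truncating the singular value decomposition. Hence $\Gamma_2(p)=1$.

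**Volumes and Nets.** A Euclidean ball of radius $R$ in $\mathbb R^D$ has volume at most $(2\pi eR^2/D)^{D/2}$. For $0<\eta\le1$, any set of orthogonal projections of rank $h$ in $\mathbb R^n$ contains an $\eta$-net, for the operator norm, of size at most $(C/\eta)^{h(n-h)}$ (Szarek [17]).

**Sign Patterns.** On a real algebraic set of dimension $s$ in $\mathbb R^N$, defined by equations of degree at most two, $L$ polynomials of degree at most two realize at most

$$2\cdot3^{N-1}\sum_{j=0}^{s}4^j\binom Lj\tag{1}$$

sign patterns (Basu, Pollack and Roy [6]).

**Subspaces of $L_q$.** For $1\le q\le2$, every $k$-dimensional subspace of $\mathbb R^m$ carries a Euclidean norm $|\cdot|$ such that $|v|\le\|v\|_q\le k^{1/q-1/2}|v|$ (Lewis [15]).

## 3. General Bounds

One might expect to turn a complex solution into a real one by averaging it with its conjugate. This does not increase the error, but it can double the rank. The first theorem records this observation, together with a way to keep the rank and pay in the error instead.

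**Theorem 1 (Descent).** *Consider the Hamming distortion and any data $X$ over $\mathbb F$.*

1. *If $[\mathbb K:\mathbb F]=d$, then $E_{\mathbb F}(X,dp)\le E_{\mathbb K}(X,p)$. For $\mathbb R\subset\mathbb C$, this also holds for every $L_q$ distortion.*
2. *For any extension, $E_{\mathbb F}(X,p)\le(p+1)E_{\mathbb K}(X,p)$.*
3. *If $\mathbb F$ is algebraically closed, then $E_{\mathbb F}(X,p)=E_{\mathbb K}(X,p)$.*

**Proof.** Choose an $\mathbb F$-linear map $\psi:\mathbb K\to\mathbb F$ with $\psi(1)=1$, taking the real part when $\mathbb K=\mathbb C$ and $\mathbb F=\mathbb R$. Applied entrywise, it does not increase the distortion, and $\psi(X-WX)=X-\psi(W)X$.

For (1), write $A=\sum_{a=1}^d\theta_aA_a$, where the $\theta_a$ form a basis of $\mathbb K$ over $\mathbb F$ and the $A_a$ have entries in $\mathbb F$. Then $\psi(AB)=\sum_aA_a\psi(\theta_aB)$ has rank at most $dp$.

For (2), we use the subset selection argument of [9, 10]. Let $Z$ be an optimal output over $\mathbb K$ and let $R=X-Z$. Order the rows so that $\|R_i\|_0$ is nondecreasing. Let $\mathcal I$ index the rows of $Z$ that are not in the span of the preceding rows, so that $|\mathcal I|\le p$. Each row can be written $Z_i=\sum_lW_{il}Z_l$, where the sum is over $l\in\mathcal I$ with $l\le i$. Therefore

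$$X_i-\sum_lW_{il}X_l=R_i-\sum_lW_{il}R_l$$

has at most $(p+1)\|R_i\|_0$ nonzero entries. The matrix $W$ has at most $p$ nonzero columns, so $\psi(W)$ has rank at most $p$ and gives the required autoencoder.

For (3), the vanishing of prescribed entries of $X-ABX$ is a polynomial system with coefficients in $\mathbb F$. By the Nullstellensatz, it has a solution in $\mathbb F$ if it has one in $\mathbb K$. ∎

We now show that, for quadratic extensions, a single data set makes the factor $2$ in (1) and the order $p$ in (2) sharp at the same time.

## 4. The Hamming Distortion over an Arbitrary Field

The base field enters the lower bound only through the following lemma.

**Lemma 1.** *Let $J\in\mathbb F^{n\times n}$ have no eigenvalue in $\mathbb F$. Every subspace $V\subset\mathbb F^n$ of dimension at least $2h$ contains vectors $u_1,\dots,u_h$ such that $u_1,\dots,u_h,Ju_1,\dots,Ju_h$ are linearly independent.*

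**Proof.** Suppose that $k<h$ such vectors have been found, and let $N$ be the $2k$-dimensional span of these vectors and their images. Let $f,g:V\to\mathbb F^n/N$ be the maps induced by $I$ and $J$. Every nontrivial combination of $I$ and $J$ over $\mathbb F$ is invertible. Hence every nontrivial combination of $f$ and $g$ has rank at least $2h-2k\ge2$.

We need a vector $v$ with $f(v),g(v)$ independent. Suppose that there is none. Then $g(v)=\lambda_vf(v)$ for some $\lambda_v\in\mathbb F$ whenever $f(v)\ne0$. If $f(u)$ and $f(v)$ are independent, considering $u+v$ gives $\lambda_u=\lambda_v$. Fix such a pair, with common value $\lambda$. Any nonzero $f(w)$ is independent of $f(u)$ or of $f(v)$, so $\lambda_w=\lambda$. The vectors outside $\ker f$ span $V$. Thus $g-\lambda f=0$, a contradiction. ∎

**Theorem 2 (Separation of Fields).** *Let $\alpha\in\mathbb K$ be algebraic of degree $d\ge2$ over $\mathbb F$, and let $d$ divide $n$. There is an invertible $X\in\mathbb F^{n\times n}$, annihilated by the minimal polynomial of $\alpha$, whose Hamming errors satisfy*

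$$E_{\mathbb K}(X,\,n-n/d)\le n\tag{2}$$

*and, simultaneously for all integers $1\le h\le n/2$,*

$$E_{\mathbb F}(X,\,n-2h)\ \ge\ \begin{cases}h^2&\text{if $\mathbb F$ is infinite,}\\[4pt]\dfrac{h^2}{18\log_2(n/h)}&\text{if $\mathbb F$ is finite.}\end{cases}\tag{3}$$

**Proof.** Let $J$ be block diagonal, with $n/d$ copies of the companion matrix of the minimal polynomial of $\alpha$. It has no eigenvalue in $\mathbb F$, and its $\alpha$-eigenspace over $\mathbb K$ has dimension $n/d$. We take

$$X=PJP^{-1}$$

for a suitable invertible $P\in\mathbb F^{n\times n}$. For any such $P$, the matrix $X-\alpha I$ has rank $n-n/d$ and differs from $X$ only on the diagonal. This proves Equation 2.

Suppose that $S\in\mathbb F^{n\times n}$ and $\operatorname{rank}(X-S)\le n-2h$. Apply Lemma 1 to the kernel of $(X-S)P=PJ-SP$. We obtain an $n\times h$ matrix $U$ such that

$$\operatorname{rank}\,[\,U\ \ JU\,]=2h\qquad\text{and}\qquad PJU=SPU.\tag{4}$$

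These conditions depend on $U$ only through its column space.

Now fix $S$, and fix $U$ satisfying the rank condition. The matrices $PU$ and $PJU$ can be prescribed independently, so the linear map $P\mapsto PJU-SPU$ is onto the space of $n\times h$ matrices. Thus Equation 4 imposes $nh$ independent linear conditions on $P$. The column space of $U$ has only $h(n-h)$ degrees of freedom, which leaves a surplus of $h^2$ conditions.

*Infinite fields.* Work over the algebraic closure of $\mathbb F$. Fix $h$ and a set of $h^2-1$ positions supporting $S$. The triples $(\operatorname{span}U,S,P)$ satisfying Equation 4 form a locally closed algebraic set of dimension at most

$$h(n-h)+(h^2-1)+(n^2-nh)=n^2-1.$$

Hence some nonzero polynomial vanishes at every $P$ that occurs. Multiply these polynomials over the finitely many choices of $h$ and of the support, and multiply by $\det P$. Since $\mathbb F$ is infinite, the product is nonzero at some $P\in\mathbb F^{n\times n}$. This $P$ gives Equation 3.

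*Finite fields.* Let $\kappa=|\mathbb F|$ and choose $P$ uniformly in $\mathbb F^{n\times n}$. Since $\prod_{l\ge1}(1-\kappa^{-l})>1/4$, the matrix $P$ is invertible with probability greater than $1/4$, and $\mathbb F^n$ has at most $4\kappa^{h(n-h)}$ subspaces of dimension $h$.

Put $L=\log_2(n/h)\ge1$ and $s=h^2/(18L)$. The number of matrices with at most $s$ nonzero entries is at most $(en^2/s)^s\kappa^s$. Its logarithm in base $\kappa$ is at most

$$s\,\bigl(1+2L+\log_2(18eL)\bigr)\le9Ls=h^2/2.$$

The probability that Equation 4 holds for some $U$ and some such $S$ is therefore at most

$$\kappa^{h^2/2}\cdot4\kappa^{h(n-h)}\cdot\kappa^{-nh}=4\kappa^{-h^2/2}.$$

The sum over $h\ge4$ is less than $1/4$, so some invertible $P$ avoids all these events. For $h\le3$, Equation 3 asks for less than one error, and it holds because $X$ is invertible. ∎

**Corollary 1.** *For every finite extension of degree $d\ge2$ there is $c_d>0$, depending only on $d$, such that*

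$$c_d\,p\le\Gamma_0(p)\le p+1.$$

*The optimal Hamming errors of all data over $\mathbb F$ are unchanged by all field extensions if and only if $\mathbb F$ is algebraically closed.*

**Proof.** Take $\alpha\in\mathbb K\setminus\mathbb F$, of degree $a\le d$. Let $k=\lfloor p/(a-1)\rfloor$. We may assume $k\ge2a$, since $\Gamma_0\ge1$ covers bounded $p$. Apply Theorem 2 with $n=ak$. Then $n-n/a\le p$, so $E_{\mathbb K}(X,p)\le ak$. Also

$$h=\lfloor(n-p)/2\rfloor\ge(k-a+1)/2\ge k/4,$$

so $E_{\mathbb F}(X,p)\ge k^2/(288\log_2(4a))$. This gives the lower bound. The rest follows from Theorem 1. ∎

**Remark 1.** Let $d=2$ and $n=2p$. Then $p$ hidden units over $\mathbb K$ make at most $2p$ errors, while for fixed $\delta>0$ any $(2-\delta)p$ hidden units over $\mathbb F$ make $\Omega(p^2)$ errors. For infinite $\mathbb F$ and even $p$, we obtain $p/8\le\Gamma_0(p)\le p+1$. Over infinite fields, Equation 3 is within a factor $4$ of the largest rigidity that any matrix can have.

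**Remark 2.** Halving the rank by a few changes from a quadratic extension is also the starting point of [2], and counting arguments for rigidity go back to [18]. The usual count cannot give Equation 3, because it would apply equally over $\mathbb K$. The rank condition in Equation 4 removes the solutions that exist only in the extension: when $S=\alpha I$, every kernel vector satisfies $Ju=\alpha u$.

**Remark 3.** The separation also occurs at ranks much smaller than the size of the matrix. Repeat each row and each column of the matrix in Remark 1 exactly $k$ times, giving a matrix of size $N=2pk$. The upper bound is multiplied by $k^2$. So is the lower bound, as one sees by keeping one random copy of each row and column. Thus $N^2/(2p)$ changes suffice for rank $p$ over $\mathbb K$, while for fixed $\delta$ and large $p$, rank $(2-\delta)p$ over $\mathbb F$ requires $\Omega(N^2)$ changes.

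## 5. Real Data and Robust Distortions

Over $\mathbb R$, Theorem 2 does not exclude that the errors of the real autoencoder are numerous but tiny. We now show that a constant fraction of them must be comparable to the root mean square size of the data entries, however large the remaining errors are allowed to be.

Unbounded errors are handled by replacing a matrix with its graph. For $S\in\mathbb R^{n\times n}$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^{2n}$ onto the orthogonal complement of $\{(v,Sv):v\in\mathbb R^n\}$. It has rank $n$.

**Lemma 2.** *Let $1/\eta$ be a positive integer and let $0\le s\le n^2$ be an integer. The set $\{\Pi_S:\|S\|_0\le s\}$ contains a $2\eta\sqrt n$-net, for $\|\cdot\|_2$, of size at most $C^{n^2}\eta^{-s}$.*

**Proof.** Tile $\mathbb R^{2n\times2n}$ with half-open coarse cubes of side $1/\sqrt n$, and subdivide them into fine cubes of side $\eta/\sqrt n$. A fine cube has diameter $2\eta\sqrt n$, so it suffices to count the fine cubes that meet the set.

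Since $\|\Pi_S\|_2=\sqrt n$, the relevant coarse cubes lie in a ball of radius $3\sqrt n$. By volume there are at most $C^{n^2}$ of them. There are at most $2^{n^2}$ supports of size $s$. Fix a coarse cube and a support.

The pairs $(S,\Pi_S)$ with $S$ vanishing off this support form a real algebraic set of dimension $s$, in at most $5n^2$ variables. It is defined by the quadratic equations

$$\Pi\begin{pmatrix}I\\S\end{pmatrix}=0,\qquad\Pi\begin{pmatrix}-S^T\\I\end{pmatrix}=\begin{pmatrix}-S^T\\I\end{pmatrix}.$$

Within the coarse cube, the fine cube containing $\Pi$ is determined by the signs of $4n^2/\eta$ affine functions. By Equation 1, the number of possibilities is at most

$$2\cdot3^{5n^2}\sum_{j=0}^s\frac{(16n^2/\eta)^j}{j!}\le2\cdot3^{5n^2}e^{16n^2}\eta^{-s}.\qquad∎$$

**Theorem 3 (Stable Separation).** *For every $0<\delta<1$ there is $\eta>0$ with the following property. For every even $n$ there is $X\in\mathbb R^{n\times n}$, with $X^2=-I$ and all singular values in $[1/2,2]$, such that:*

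1. *the complex matrix $X-iI$ has rank $n/2$;*
2. *every real matrix $Z$ of rank at most $(1-\delta)n$ differs from $X$ by more than $\eta/\sqrt n$ in more than $\delta^2n^2/8$ entries.*

**Proof.** Let $J$ be a real orthogonal matrix with $J^T=-J$, and let $G$ have independent standard Gaussian entries. Set

$$P=I+\frac{G}{12\sqrt n},\qquad X=PJP^{-1}.$$

Since $\mathbb E\|G\|_{\rm op}\le2\sqrt n$, we have $\|P-I\|_{\rm op}\le1/3$ with probability at least $1/2$. On this event $X$ is defined, its singular values lie in $[1/2,2]$, $X^2=-I$, and (1) holds.

Let $h=\lceil\delta n/2\rceil$ and $s=\lfloor\delta^2n^2/8\rfloor$, and take $1/\eta$ to be an integer. Suppose that the event above occurs but (2) fails for some $Z$. Then

$$X=Z+S+N,\qquad\|S\|_0\le s,\qquad\|N\|_2\le\eta\sqrt n.$$

The kernel of $ZP$ has dimension at least $\delta n$. An alternating form vanishes on a subspace of at least half the dimension. Hence this kernel contains an $h$-dimensional subspace on which $u^TJv=0$. Its orthogonal projection $Q$ satisfies $QJQ=0$ and

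$$PJQ=XPQ=SPQ+NPQ.$$

It follows that

$$\left\|\Pi_S\begin{pmatrix}PQ\\PJQ\end{pmatrix}\right\|_2\le\|NPQ\|_2\le2\eta\sqrt n.$$

Fix in advance the net of Lemma 2, and an $\eta$-net within the rank $h$ projections satisfying $QJQ=0$. The matrix obtained by stacking $P$ on $PJ$ has operator norm less than $2$. Replacing $\Pi_S$ and $Q$ by nearby net points $\Pi'$ and $Q'$ therefore gives

$$\left\|\Pi'\begin{pmatrix}PQ'\\PJQ'\end{pmatrix}\right\|_2\le(2+4+2)\,\eta\sqrt n.\tag{5}$$

We bound the unconditional probability of Equation 5 for fixed $\Pi'$ and $Q'$. Write $Q'=UU^T$ with $U^TU=I_h$. The norm is unchanged if $Q'$ is replaced by $U$. Since $[\,U\ \ JU\,]$ has orthonormal columns, $GU$ and $GJU$ are independent standard Gaussian matrices. The left side of Equation 5 is thus the norm of a fixed vector plus $g/(12\sqrt n)$, where $g$ is standard Gaussian in a space of dimension $nh$.

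Equation 5 places $g$ in a fixed ball of radius $96\eta n$. Bounding the Gaussian density by its maximum, this has probability at most

$$\bigl(96\,\eta\sqrt{en/h}\bigr)^{nh}\le\bigl(C\eta/\sqrt\delta\bigr)^{nh}.$$

Summing over both nets gives a probability of at most

$$C^{n^2}\eta^{-s}\,(C/\eta)^{h(n-h)}\,\bigl(C\eta/\sqrt\delta\bigr)^{nh}\le C_\delta^{\,n^2}\eta^{h^2-s}\le\bigl(C_\delta\,\eta^{\delta^2/8}\bigr)^{n^2},$$

where $C_\delta$ depends only on $\delta$. For small enough $\eta$, depending only on $\delta$, this is less than $1/2$ for all $n$. Some $P$ therefore has all the required properties. ∎

**Corollary 2.** *Let $\Delta(M)=\sum_{i,t}\varphi(|M_{it}|)$, where $\varphi$ is nondecreasing and $\varphi(0)=0$. With $X,\delta,\eta$ as in Theorem 3, for every $\lambda>0$ and every $p\le(1-\delta)n$,*

$$E_{\mathbb C}(\lambda X,\,n/2)\le n\,\varphi(\lambda),\qquad E_{\mathbb R}(\lambda X,\,p)\ge\frac{\delta^2n^2}{8}\,\varphi\!\left(\frac{\eta\lambda}{\sqrt n}\right).$$

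**Proof.** Use the complex output $\lambda(X-iI)$, and apply part (2) of Theorem 3 to any real output divided by $\lambda$. ∎

**Remark 4.** Taking $\lambda=\sqrt n/\eta$ gives a gain of order at least $\sqrt n$ for the Huber loss, and at least $n$ for bounded losses such as Tukey's. For $\varphi(t)=t^2$ the two bounds have the same order, in agreement with the Eckart–Young theorem.

## 6. The $L_q$ Distortions

**Theorem 4 (Transition at $q=2$).** *For real data, complex weights, and all $p\ge1$:*

1. *if $1\le q\le2$, then $c\,p^{1/q-1/2}\le\Gamma_q(p)\le3\,p^{1/q-1/2}$;*
2. *if $2<q<\infty$, then $\Gamma_q(p)\le1+36q^2$.*

**Proof.** For the lower bound, apply Corollary 2 with $n=2p$, $\delta=1/2$ and $\varphi(t)=t^q$. After taking $q$-th roots, the ratio of the errors is at least $32^{-1/q}\eta\,(2p)^{1/q-1/2}$.

For the upper bounds, let $Z=M+iN$ be an optimal complex output, with $M,N$ real, and let $\varepsilon=\|X-Z\|_q$. Then $\|X-M\|_q\le\varepsilon$ and $\|N\|_q\le\varepsilon$. The rows of $M$ and $N$ span a real space $\mathcal T$ of dimension at most $2p$, contained in the row space of $X$. It suffices to approximate $M$ by a real matrix of rank at most $p$ with rows in $\mathcal T$.

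For $q>2$, Theorem 6 in the Appendix does this with error at most $36q^2\varepsilon$, which proves (2).

Let $q\le2$. Give $\mathcal T$ the Euclidean norm $|\cdot|$ of Lewis's theorem, and extend it to a Hermitian norm on $\mathcal T+i\mathcal T$. In a real orthonormal basis, let $\Pi$ be the orthogonal projection onto the complex row space $V$ of $Z$. The matrix $H=(\Pi+\overline\Pi)/2$ is real symmetric, with spectrum in $[0,1]$.

On $\ker\Pi$, which has complex codimension at most $p$, we have $v^*Hv\le|v|^2/2$. Hence the real eigenvectors of $H$ with eigenvalues above $1/2$ span a space $V_0\subset\mathcal T$ of dimension at most $p$. For real $v$,

$$\operatorname{dist}(v,V)^2=v^T(I-H)v\ge\tfrac12\operatorname{dist}(v,V_0)^2.$$

Each row $M_l$ is within $|N_l|$ of $V$. Its orthogonal projection $M_l'$ onto $V_0$ therefore satisfies

$$\|M_l-M'_l\|_q\le\sqrt2\,(2p)^{1/q-1/2}\|N_l\|_q.$$

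Summing $q$-th powers over the rows and using the triangle inequality gives $\|X-M'\|_q\le(1+2p^{1/q-1/2})\varepsilon$, which completes (1). ∎

**Remark 5.** A complex hidden unit has twice as many real parameters as a real one. For fixed $q\ge2$, these extra parameters improve the error on real data by at most a constant factor. For fixed $q<2$, they can be worth a full doubling of the hidden layer. Indeed, $2p$ real units always match $p$ complex units by Theorem 1, while $(2-\delta)p$ real units can lose a power of $p$ by Corollary 2.

## 7. Deep and Parallel Architectures

A fully connected deep linear autoencoder realizes exactly the maps whose rank is at most the size of its smallest layer. All the results above thus hold at any depth, with $p$ denoting that size.

Placing autoencoders side by side is more interesting. Let $X\oplus X$ be the block diagonal data set made of two copies of $X$ on disjoint coordinates. For the $L_2$ distortion, its singular vectors can be chosen inside the blocks, so two separate autoencoders are optimal. This fails for the Hamming distortion and for $q<2$, even when all the weights stay in the base field.

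**Theorem 5 (Two Copies).** *Let $\mathbb F$ have a quadratic extension, as do $\mathbb Q$, $\mathbb R$ and all finite fields. For every even $n\ge4$ there is an invertible $X\in\mathbb F^{n\times n}$ whose Hamming errors satisfy*

$$E_{\mathbb F}(X\oplus X,\,n)\le3n,\qquad\min_{p_1+p_2=n}\bigl[E_{\mathbb F}(X,p_1)+E_{\mathbb F}(X,p_2)\bigr]\ge c\,n^2.$$

*For $\mathbb F=\mathbb R$ and the $L_q$ distortion with $1\le q<2$, the same statement holds with the bounds $(2n)^{1/q}$ and $c\,n^{2/q-1/2}$.*

**Proof.** Take $X$ from Theorem 2 with $d=2$, so that $X^2=aX+bI$ with $a,b\in\mathbb F$. In the matrix

$$\begin{pmatrix}X&-bI\\-I&X-aI\end{pmatrix}$$

the first block row is $-X$ times the second. This matrix has rank $n$ and differs from $X\oplus X$ in at most $3n$ entries. On the other hand, one of $p_1,p_2$ is at most $n/2$, and Equation 3 applies with $h=\lfloor n/4\rfloor$.

For $L_q$, take $X$ from Theorem 3 with $\delta=1/2$, so that $a=0$ and $b=-1$, and use Corollary 2. ∎

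By Equation 3, a single copy of $X$ already needs $(1-o(1))n$ hidden units to make $o(n^2)$ Hamming errors. In this sense the second copy is encoded almost for free, and matrix rigidity is very far from additive under direct sums.

## 8. Conclusion

Among the $L_q$ norms with $1\le q<\infty$, real and complex linear autoencoders have the same optimal error on real data, up to a factor depending only on $q$, exactly when $q\ge2$. For $q<2$, and for the Hamming distortion over any field that is not algebraically closed, a larger field can reduce the error by a power of the number of hidden units. The exponents are given by Corollary 1 and Theorem 4.

Several questions remain:

1. Can extensions of growing degree save an unbounded factor in the number of hidden units, while keeping a polynomial gap in the Hamming error? Our results do not separate fields for the version of Valiant's criterion that ignores constant factors in the rank. By Theorem 1, no extension of bounded degree can do so.
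2. Can the separation be obtained with explicit matrices?
3. Is the gain for $q>2$ bounded independently of $q$, including for the maximum norm?

## Appendix A: Real Approximations for $q>2$

We use two more classical facts. First, a polynomial of degree $k$ in independent random signs has $L_q$ norm at most $(q-1)^{k/2}$ times its $L_2$ norm, for $q\ge2$ (Bonami [7]). By Minkowski's inequality, this also holds for polynomials with values in a Euclidean space. Second, any vector in $[0,1]^\rho$ with integer sum is the diagonal of a real orthogonal projection (Horn [13]).

The last step of the proof borrows two ideas: rounding a fractional subspace with random signs, as in [11], and reducing the rank of a well-bounded factorization by a random projection, as in [14].

**Theorem 6.** *Let $2<q<\infty$, and let $Z=M+iN$ have rank at most $p$, with $M,N\in\mathbb R^{n\times m}$ and $\|N\|_q\le\varepsilon$. There is a real matrix $M'$ of rank at most $p$, with rows in the row space of $M$, such that $\|M-M'\|_q\le36q^2\varepsilon$.*

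**Proof.** We may assume that $\rho=\operatorname{rank}M>p$, and hence that $\varepsilon>0$. Let $r$ be the exponent conjugate to $q/2$. A *weight* is a strictly positive vector $\omega=(a,b)\in\mathbb R^{n+m}$ with $\|\omega\|_r\le1$. For a matrix $Y$, let $Y^\omega$ have entries $\sqrt{a_ib_t}\,Y_{it}$. Hölder's inequality gives $\|Y^\omega\|_2\le\|Y\|_q$.

Write the singular value decomposition of $M^\omega$, and its tails, as

$$M^\omega=\sum_{l=1}^\rho\sigma_l(\omega)f_lg_l^T,\qquad\tau_k(\omega)=\sum_{l>k}\sigma_l(\omega).$$

If $\omega\ge\omega'/2$ entrywise, then $\sigma_l(\omega)\ge\sigma_l(\omega')/2$ for all $l$. Indeed, $M^{\omega'}$ is obtained from $M^\omega$ by multiplying on each side by a diagonal matrix of norm at most $\sqrt2$.

The proof is in three steps. We bound one tail uniformly over all weights, convert this bound into a factorization of $M$, and round the factorization.

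**Step 1.** We claim that for some $j\in\{0,\dots,p\}$,

$$\tau_{p-j}(\omega)\le6\varepsilon\sqrt{j+1}\quad\text{for every weight }\omega.\tag{6}$$

We first prove, for any $\omega$ and $j$, and with $\lambda=\varepsilon/\sqrt{j+1}$, that

$$j=p\ \text{ or }\ \sigma_{p-j}(\omega)\ge\lambda\quad\Longrightarrow\quad\tau_p(\omega)\le\tfrac32\varepsilon\sqrt{j+1}.\tag{7}$$

Let $Y=\sum_{l\le p}\sigma_lf_lg_l^T$ and $H=\sum_{l>p}f_lg_l^T$. By the Eckart–Young theorem, $\|Y-M^\omega\|_2\le\|Z^\omega-M^\omega\|_2\le\varepsilon$. Separating real and imaginary parts gives $\|Y-Z^\omega\|_2^2\le2\varepsilon^2$.

Under the hypothesis of Equation 7, at most $j$ of the $\rho$ nonzero singular values of $Y+\lambda H$ are below $\lambda$. A second application of the Eckart–Young theorem gives

$$(\rho-p-j)\lambda^2\le\|Y+\lambda H-Z^\omega\|_2^2\le2\varepsilon^2-2\lambda\tau_p(\omega)+(\rho-p)\lambda^2.$$

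For the cross term we used that $H$ is real and $\operatorname{Re}Z^\omega=M^\omega$. Thus $2\lambda\tau_p(\omega)\le2\varepsilon^2+j\lambda^2\le3\varepsilon^2$, which is Equation 7.

Suppose now that for every $j$ some weight $\omega_j$ violates Equation 6. Let $j$ be the largest index with $\tau_p(\omega_j)>3\varepsilon\sqrt{j+1}$. The index $0$ qualifies, and $j<p$ by Equation 7. By maximality,

$$\sum_{l=p-j}^p\sigma_l(\omega_{j+1})=\tau_{p-j-1}(\omega_{j+1})-\tau_p(\omega_{j+1})>3\varepsilon\sqrt{j+2}.$$

This sum has $j+1$ terms, so $\sigma_{p-j}(\omega_{j+1})>3\varepsilon/\sqrt{j+1}$. The weight $(\omega_j+\omega_{j+1})/2$ then satisfies the hypothesis of Equation 7 and violates its conclusion. This proves the claim.

Fix $j$ as in Equation 6, and set $k=p-j$ and $\tau=6\varepsilon\sqrt{j+1}$.

**Step 2.** We construct a factorization $M=UV^T$, with $\rho$ columns in each factor, and numbers $\pi_l\in[0,1]$ with sum $\rho-k$, such that the vectors

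$$x_i=\sum_l\pi_lU_{il}^2,\qquad y_t=\sum_l\pi_lV_{tl}^2\qquad\text{satisfy}\qquad\|x\|_{q/2},\ \|y\|_{q/2}\le3\tau.\tag{8}$$

Start from any factorization $M=UV^T$ with $\rho$ columns. Call a pair $(S,T)$ of real matrices with $\rho$ rows *feasible* if $\operatorname{rank}(I-ST^T)\le k$. Let $\mathcal K$ be the convex hull of the corresponding pairs $(SS^T,TT^T)$. For $(P,Q)\in\mathcal K$, let $z(P,Q)\ge0$ be the vector formed by the diagonals of $UPU^T$ and $VQV^T$.

Every weight $\omega=(a,b)$ yields a feasible pair with $\omega\cdot z=2\tau_k(\omega)\le2\tau$. Namely, take the columns of $US$ and $VT$ to be

$$\operatorname{diag}(a)^{-1/2}\sqrt{\sigma_l}\,f_l\qquad\text{and}\qquad\operatorname{diag}(b)^{-1/2}\sqrt{\sigma_l}\,g_l,\qquad l>k.$$

It follows that $\|z(P,Q)\|_{q/2}<3\tau$ for some $(P,Q)\in\mathcal K$. Otherwise, separating $z(\mathcal K)$ from the open ball would give a vector $w$ with $\|w\|_r=1$ and $w\cdot z\ge3\tau$ on $\mathcal K$. A weight $\omega\ge\frac34|w|$ would then satisfy $\omega\cdot z>2\tau$ throughout $\mathcal K$, a contradiction.

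Add a small multiple of $I$ to $P$ and $Q$, making them positive definite while keeping the strict inequality. The change of basis $U\to UR$, $V\to VR^{-T}$, $S\to R^{-1}S$, $T\to R^TT$ preserves $M$, feasibility and $z$. Diagonalize $P^{1/2}QP^{1/2}=O\Lambda^2O^T$, with $O$ orthogonal, and take $R=P^{1/2}O\Lambda^{-1/2}$. In the new basis, $P=Q=\Lambda=\operatorname{diag}(\lambda_l)$.

Let $L=\{l:\lambda_l<1\}$, and let $S_L,T_L$ denote the rows indexed by $L$. For any feasible pair, $I-S_LT_L^T$ has rank at most $k$. Hence $S_LT_L^T$ has at least $|L|-k$ singular values that are at least $1$. The sum of its singular values is at most $(\|S_L\|_2^2+\|T_L\|_2^2)/2$. Averaging over the pairs that make up $(P,Q)$ gives

$$\sum_{l\in L}\lambda_l\ge|L|-k,\qquad\text{that is,}\qquad\sum_l\min(1,\lambda_l)\ge\rho-k.$$

Choosing $0\le\pi_l\le\min(1,\lambda_l)$ with sum $\rho-k$ proves Equation 8.

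**Step 3.** Let $\Pi_0$ be an orthogonal projection with diagonal $\pi$. Set $\Pi=D\Pi_0D$, where $D$ is diagonal with independent random signs, and let $U'=U\Pi$ and $V'=V\Pi$. Then

$$M=U(I-\Pi)V^T+U'V'^T,\tag{9}$$

and the first term has rank $k$.

Write $\|Y\|_{q,2}$ for the $L_q$ norm of the vector of Euclidean lengths of the rows of $Y$. The $i$-th row of $U'$ has the same length as $U_iD\Pi_0$, which is linear in the signs and has mean square length $x_i$. By Bonami's inequality,

$$\mathbb E\|U'\|_{q,2}^2\le\bigl(\mathbb E\|U'\|_{q,2}^q\bigr)^{2/q}\le q\|x\|_{q/2}\le3q\tau.$$

The same bound holds for $V'$. By the Cauchy–Schwarz inequality, we may fix the signs so that $\|U'\|_{q,2}\|V'\|_{q,2}\le3q\tau$.

If $j=0$, delete the second term of Equation 9. The resulting error is at most $3q\tau=18q\varepsilon$.

If $j\ge1$, replace that term by $U'\Omega\Omega^TV'^T/j$, where $\Omega$ is a $\rho\times j$ matrix of independent random signs. The $(i,t)$ entry of the error is a quadratic polynomial in these signs, with mean zero and variance at most $2\|U'_i\|_2^2\|V'_t\|_2^2/j$. By Bonami's inequality again, some choice of $\Omega$ gives an $L_q$ error of at most

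$$q\sqrt{2/j}\cdot3q\tau=18q^2\varepsilon\sqrt{2(j+1)/j}\le36q^2\varepsilon.$$

In both cases the resulting matrix has rank at most $k+j=p$, and its rows lie in the row space of $V^T$, which is that of $M$. ∎
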